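# NEGATIVE CURVATURE GOVERNS THE CONVERGENCE OF PER-SAMPLE AND PER-UPDATE CLIPPING IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li et al. (2024) bounded the gradient norm reached by FedAvg with per-sample or per-update clipping at an arbitrary threshold. Their noise and drift terms scale with the smoothness constant $L$, and with $\tau$ local steps their stepsize must be $\mathcal O(1/(L\tau))$. We show that, after a single stepsize drop, the relevant quantity is the negative curvature $\rho\le L$ of the client losses. For both methods and every threshold, $L$ becomes $\rho$ in the leading noise term and $\sqrt{\rho L}$ in the drift terms, with no increase in the order of the clipping bias. Per-sample clipping moreover tolerates stepsizes of order $\min\{1/L,1/(\rho\tau)\}$, and its heterogeneity term has a cap independent of $L$. A lower bound shows that its resulting round complexity is tight in the noiseless case. Under $(L_0,L_1)$-smoothness, we also remove $L_1$ from every error term of the per-sample bound.

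## 1 INTRODUCTION

In federated learning, clients train a shared model by alternating local gradient steps with averaging on a server. Private versions of FedAvg limit the influence of one example or one user by clipping. Per-sample clipping acts on each stochastic gradient, and per-update clipping acts on the model difference sent to the server.

Li et al. (2024) analyzed both methods for non-convex losses and any threshold $c$, assuming noise variance $\sigma^2$ and gradient dissimilarity $\zeta^2$. Their bounds consist of optimization terms, noise and drift terms, and a clipping bias. They gave examples showing that the bias is tight. The other terms determine the number of communication rounds, and they charge for all curvature, whatever its sign.

We show that positive curvature is much cheaper than these bounds suggest. A large stepsize makes the iterates oscillate in steep convex directions. This inflates the gradient norm, but it does not prevent progress, and a final phase with a smaller stepsize removes the oscillation. The difficulty is that the oscillation also triggers clipping, which gives different weights to different clients. We prove that this reweighting costs only the known bias.

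**Contributions:**

- For per-sample clipping, we improve the noise term, both drift terms and the stepsize range (Theorem I). The criterion remains the gradient norm of the original objective. The result also improves the bound of Luo et al. (2025) for unclipped FedAvg.
- Without noise, our dependence on $\rho$, $L$, $\zeta$ and $\tau$ is optimal among all schedules of thresholds and of stepsizes at most $1/L$ (Theorem II).
- Under distributed $(L_0,L_1)$-smoothness, $L_1$ enters the per-sample guarantee only through the stepsize condition (Theorem III).
- For per-update clipping, we obtain the same replacement of $L$ by $\rho$ and $\sqrt{\rho L}$ (Theorem IV).

**Table 1:** Reaching $\mathbb E\|\nabla f\|=\mathcal O(\varepsilon)$ on $L$-smooth losses takes $\mathcal O(F_0Q/\varepsilon^2)$ rounds. Here $F_0$ is the initial gap, $n$ is the number of clients, and $\mu=\max\{\rho,\varepsilon\sqrt{L/F_0}\}$. The per-sample upper bounds assume that $c\ge\varepsilon$ and that the bias is at most $\varepsilon$.

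| Result | $Q$ |
|---|---|
| Per-sample, Li et al. (2024), sharpest form | $L+\frac{L\sigma^2}{n\tau\varepsilon^2}+\frac{L\sigma}{\sqrt\tau\varepsilon}+\frac{L\zeta}{\varepsilon}$ |
| No clipping, Luo et al. (2025) | $\frac L\tau+\rho+\frac{L\sigma^2}{n\tau\varepsilon^2}+\frac{L\sigma}{\sqrt\tau\varepsilon}+\frac{L\zeta}{\varepsilon}$ |
| **Per-sample, Theorem I** | $\frac L\tau+\mu+\frac{\mu\sigma^2}{n\tau\varepsilon^2}+\frac{\sqrt{\mu L}\sigma}{\sqrt\tau\varepsilon}+\min\{\frac{\sqrt{\mu L}\zeta}{\varepsilon},\frac{\mu\zeta^2}{\varepsilon^2}\}$ |
| **Per-sample lower bound, Theorem II** | $\frac L\tau+\min\{\frac{\sqrt{\rho L}\zeta}{\varepsilon},\frac{\rho\zeta^2}{\varepsilon^2}\}$ |
| Per-update, Li et al. (2024) | $L+\frac{L\sigma^2}{n\tau\varepsilon^2}$ |
| **Per-update, Theorem IV** | $L+\frac{\mu\sigma^2}{n\tau\varepsilon^2}$ |

### 1.1 RELATED WORK

**Clipping with an arbitrary threshold:** Koloskova et al. (2023) identified the bias of centralized clipped SGD, and Li et al. (2024) extended their analysis to FedAvg. The case distinction in our Lemma 2 follows these two papers. Khah et al. (2025) give centralized high-probability bounds under heavy tails. Leading terms free of $L_1$ were obtained for tuned thresholds and almost surely bounded noise by Zhang et al. (2020) and Crawshaw et al. (2023).

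**Negative curvature:** We take the Moreau envelope potential from Davis & Drusvyatskiy (2019). It has been applied to clipped methods by Mai & Johansson (2021) and Zhu et al. (2025), and to FedProx by Yuan & Li (2022). Those envelope bounds assume bounded gradients or gradient moments, and they measure stationarity of the envelope. Allen-Zhu (2018) obtained a $\rho$-dependent noise term for the true gradient norm, using a centralized, unclipped method with added regularizers. His plan of a coarse search followed by a refinement is the precursor of our two phases.

**Benefits of local steps:** Luo et al. (2025) used weak convexity to improve the optimization term of unclipped FedAvg, but their noise and drift terms retain $L$. For convex losses and function values, Woodworth et al. (2020) and Patel et al. (2026) proved analogues of the two branches of our heterogeneity term. We borrow from such convex analyses the idea of charging drift through function values. Methods with control variates can remove $\zeta$ altogether (Karimireddy et al., 2020; Pan et al., 2026). They use different update rules, and our lower bound does not apply to them.

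## 2 PROBLEM FORMULATION

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\mathbb R^d$, where $f^\star:=\inf f>-\infty$, and put $F_0:=f(x_0)-f^\star$. Each query by client $i$ uses a fresh independent sample and returns an unbiased estimate $\nabla F_i(x)$ of $\nabla f_i(x)$. The assumptions are those of Li et al. (2024).

**Assumption 1** (bounded variance). $\mathbb E\|\nabla F_i(x)-\nabla f_i(x)\|^2\le\sigma^2$ for all $i$ and $x$.

**Assumption 2** (gradient dissimilarity). $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.

**Assumption 3** (distributed $(L_0,L_1)$-smoothness). For all $i$, and all $x,y$ with $\|x-y\|\le1/L_1$,
$$\|\nabla f_i(x)-\nabla f_i(y)\|\le(L_0+L_1\|\nabla f(x)\|)\|x-y\|.$$

When $L_1=0$, we write $L:=L_0$. The *negative curvature* is then the smallest $\rho\ge0$ for which every $f_i+\frac\rho2\|\cdot\|^2$ is convex. Smoothness implies $\rho\le L$, so this definition adds no assumption.

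## 3 ALGORITHMS AND CONVERGENCE RESULTS

Let $\mathrm{clip}_c(u)=\min\{1,c/\|u\|\}u$. In round $r$, every client starts from $y_{i,0}=x_r$ and takes steps $k=0,\dots,\tau-1$.

**Algorithm 1** (per-sample clipping).
$$y_{i,k+1}=y_{i,k}-\eta\,\mathrm{clip}_c(\nabla F_i(y_{i,k})),\qquad x_{r+1}=\frac1n\sum_iy_{i,\tau}.$$

**Algorithm 2** (per-update clipping).
$$y_{i,k+1}=y_{i,k}-\eta_l\nabla F_i(y_{i,k}),\qquad x_{r+1}=x_r+\frac{\eta_g}n\sum_i\mathrm{clip}_c(y_{i,\tau}-x_r).$$

Put $H=\eta\tau$ for Algorithm 1 and $H=\eta_g\eta_l\tau$ for Algorithm 2. Throughout, $\kappa\in(0,\frac14]$ is a sufficiently small absolute constant, and $\mathcal O$ and $\Omega$ hide only absolute constants.

**Stepsize drop** with parameters $R\in\mathbb N$ and $\mu\in(0,L]$:

1. Run $\hat r$ rounds, where $\hat r$ is uniform on $\{0,\dots,R-1\}$.
2. Multiply $\eta$ by $\mu/L$. For Algorithm 2, multiply both $\eta_l$ and $c$ by $\mu/L$.
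3. Run $\hat r'$ further rounds, where $\hat r'$ is uniform on $\{0,\dots,R'-1\}$. Here $R'=\lceil\kappa L/(\mu^2H)\rceil$, with $H$ taken before the drop. Output the current server model $\hat x$.

The two indices are independent of each other and of the samples. We write $T=R\tau$.

### 3.1 PER-SAMPLE CLIPPING

**Theorem I** (per-sample clipping). *Let Assumptions 1–3 hold with $L_1=0$, and let $\mu\in[\rho,L]$ be positive. For any $c>0$ and any $\eta\le\kappa\min\{\frac1L,\frac1{\mu\tau}\}$, Algorithm 1 with the stepsize drop satisfies*
$$\begin{aligned}\mathbb E\|\nabla f(\hat x)\|\le\mathcal O\bigg(&\frac{F_0}{\eta cT}+\sqrt{\frac{F_0}{\eta T}}+\sqrt{\frac{\eta\mu}{n}}\,\sigma+\eta\sqrt{\mu L\tau}\,\sigma\\&+\min\big\{\eta\tau\sqrt{\mu L},\sqrt{\eta\tau\mu}\big\}\zeta+\min\Big\{\sigma+\zeta,\frac{\sigma^2+\zeta^2}c\Big\}\bigg).\end{aligned}\tag{1}$$

The proof is in Appendix D. For $\mu=L$ the stepsize does not change, and we recover the rate of Li et al. (2024). A smaller $\mu$ improves the bound but lengthens the second phase. The following count includes both phases.

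**Corollary I.** *Let $\varepsilon^2\le LF_0$, and suppose the last term of (1) is at most $\varepsilon$. Put $\mu=\max\{\rho,\varepsilon\sqrt{L/F_0}\}$ and*
$$Q=\frac L\tau+\mu+\frac{\mu\sigma^2}{n\tau\varepsilon^2}+\frac{\sqrt{\mu L}\,\sigma}{\sqrt\tau\,\varepsilon}+\min\Big\{\frac{\sqrt{\mu L}\,\zeta}\varepsilon,\frac{\mu\zeta^2}{\varepsilon^2}\Big\}.$$
*With $\eta=\kappa/(\tau Q)$, a total of $\mathcal O\big(\frac{F_0Q}{\varepsilon\min\{\varepsilon,c\}}\big)$ rounds gives $\mathbb E\|\nabla f(\hat x)\|=\mathcal O(\varepsilon)$.*

*Proof.* This stepsize is admissible and makes the third, fourth and fifth terms of (1) at most $\varepsilon$. Taking $R=\lceil F_0/(H\varepsilon\min\{\varepsilon,c\})\rceil$ does the same for the first two. Finally, $R'=\lceil QL/\mu^2\rceil\le\lceil QF_0/\varepsilon^2\rceil$, and $QF_0/\varepsilon^2\ge1$. ∎

**Comparison to unclipped FedAvg:** Letting $c\to\infty$ and applying Fatou's lemma gives (1) for unclipped FedAvg, without the first and last terms. Take $\sigma=0$ and $\tau$ large. The bound of Luo et al. (2025) then beats the value $Q=L$ of gradient descent only if $\zeta\ll\varepsilon$, in which case one client could solve the problem alone. Corollary I beats it whenever $\mu\ll L$ and $\zeta\ll\varepsilon\sqrt{L/\mu}$.

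**Theorem II** (tightness). *Let $0<\rho\le L$, $\zeta\ge5000\varepsilon$, $F_0\ge250\varepsilon\zeta/\rho$ and $\tau\ge2$, and let $n$ be even. There are $L$-smooth losses on $\mathbb R^2$ with $\sigma=0$, negative curvature at most $\rho$, dissimilarity at most $\zeta$ and initial gap at most $F_0$, with the following property. For all round-dependent stepsizes $\eta_r\in(0,1/L]$ and thresholds $c_r\in(0,\infty]$, Algorithm 1 needs*
$$\Omega\Big(\frac{F_0}{\varepsilon^2}\Big[\frac L\tau+\min\Big\{\frac{\sqrt{\rho L}\,\zeta}\varepsilon,\frac{\rho\zeta^2}{\varepsilon^2}\Big\}\Big]\Big)$$
*rounds to reach $\|\nabla f(x_r)\|<\varepsilon$.*

The proof is in Appendix B. For $\sigma=0$ and $\varepsilon\le\rho\sqrt{F_0/L}$, this matches Corollary I up to constants.

The leading noise term is also optimal when $\mu=\rho$. Arjevani et al. (2023) show that, for $\varepsilon=\mathcal O(\sqrt{\rho F_0})$ and sufficiently large dimension, every algorithm needs $\Omega(F_0\rho\sigma^2/\varepsilon^4)$ stochastic gradients on $\rho$-smooth functions. These functions belong to our class, and one round uses $n\tau$ gradients.

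**Extension to $L_1>0$:** The next result needs no stepsize drop. It is proved in Appendix C.

**Theorem III** (generalized smoothness). *Under Assumptions 1–3, for any $c>0$ and $\eta\le\frac{\kappa}{\tau(L_0+cL_1)}$, Algorithm 1 satisfies*
$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x_r)\|\le\mathcal O\bigg(\frac{F_0}{\eta cT}+\sqrt{\frac{F_0}{\eta T}}+\sqrt{\frac{\eta L_0}n}\,\sigma+\eta L_0(\sqrt\tau\sigma+\tau\zeta)+\min\Big\{\sigma+\zeta,\frac{\sigma^2+\zeta^2}c\Big\}\bigg).$$

In the noise and drift terms, Li et al. (2024) have $L_0+\min\{c,M\}L_1$, where $M$ is the largest gradient norm on the random trajectory. The trajectory-independent form of their bound therefore has $L_0+cL_1$. With $c=(\sigma^2+\zeta^2)/\varepsilon$, that form gives order $\varepsilon^{-5}$ rounds. Theorem III gives order $\varepsilon^{-4}$, and the part involving $L_1$ is of order $\varepsilon^{-3}$.

### 3.2 PER-UPDATE CLIPPING

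**Theorem IV** (per-update clipping). *Let Assumptions 1–3 hold with $L_1=0$, let $\mu\in[\rho,L]$ be positive, and put $v^2=\sigma^2/\tau+\zeta^2$. For any $c>0$ and any stepsizes with $\max\{1,\eta_g\}\eta_l\tau L\le\kappa$, Algorithm 2 with the stepsize drop satisfies*
$$\mathbb E\|\nabla f(\hat x)\|\le\mathcal O\bigg(\frac{F_0}{c\eta_gR}+\sqrt{\frac{F_0}{\eta_l\eta_g\tau R}}+\sqrt{\frac{\eta_l\eta_g\mu}n}\,\sigma+\eta_l\tau\sqrt{\mu L}\,v+\min\Big\{v,\frac{\eta_l\tau v^2}c\Big\}\bigg).$$

The proof is in Appendix D. To obtain the entry in Table 1, take $\mu$ as in Corollary I and $Q=L+\mu\sigma^2/(n\tau\varepsilon^2)$. Choose
$$\eta_l\tau\le\min\Big\{\frac\kappa L,\ \frac{\varepsilon}{\sqrt{\mu L}\,v},\ \frac{c\varepsilon}{v^2},\ \frac c\varepsilon\Big\},\qquad H=\frac\kappa Q,$$
and count rounds as before.

### 3.3 COMPARISON BETWEEN THE TWO METHODS

The two methods share the leading noise term. Per-update clipping can suppress drift and bias by combining a small inner stepsize with a large outer one, but its bound retains $Q\ge L$. Per-sample clipping needs a large threshold to reach high accuracy. In exchange, Theorem I allows it rounds with $\eta\tau L\gg1$, which can give $Q\ll L$.

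### 3.4 PRACTICAL IMPLICATIONS

**The drop matters:** Take $f_i(x)=Lx^2/2$ with Gaussian noise, $\tau=1$ and no clipping. Here $\rho=0$, yet a constant stepsize leaves a stationary gradient norm of order $\sigma\sqrt{\eta L/n}$. The drop needs no extra client state and never increases the threshold.

**Limitations:** Theorems I and IV require $L_1=0$, and they gain only when $\mu\ll L$. We do not prove tightness of the term $\eta\sqrt{\mu L\tau}\,\sigma$, and we do not treat per-update clipping with $\eta_l\tau L\gg1$. Added privacy noise and partial participation are not analyzed.

## 4 CONCLUSION

One stepsize drop lets clipped FedAvg exploit small negative curvature at every clipping threshold. For per-sample clipping, this yields a tight noiseless round complexity and a benefit from local steps even when the dissimilarity exceeds the target accuracy. Whether per-update clipping admits equally long rounds remains open.

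# Appendix

## A TECHNICALITIES

In the lemmas, $C$ and $\lesssim$ denote absolute constants that do not depend on $\kappa$. We fix $\kappa$ small enough for the finitely many absorption steps below.

### A.1 A COMMON DESCRIPTION OF BOTH ALGORITHMS

| | $h$ | $H$ | $\lambda$ | $s^2$ | $\mathsf Aq_k$ |
|---|---|---|---|---|---|
| Algorithm 1 | $\eta\tau$ | $h$ | $c$ | $\sigma^2+\zeta^2$ | $q_k$ |
| Algorithm 2 | $\eta_l\tau$ | $\eta_gh$ | $c/h$ | $\sigma^2/\tau+\zeta^2$ | $\frac1\tau\sum_{k<\tau}q_k$ |

For both algorithms, put
$$v^2=\frac{\sigma^2}\tau+\zeta^2,\qquad\nu^2=\frac{\sigma^2}{n\tau},\qquad b=\min\Big\{s,\frac{s^2}\lambda\Big\},\qquad\psi(u)=u\min\{u,\lambda\}.$$
Note that $\nu\le v\le s$. For a vector $X$ we write $\psi(X)=\psi(\|X\|)$, and clip means $\mathrm{clip}_\lambda$.

Consider one round from $x$ to $x^+$, with expectations conditioned on earlier rounds. The symbol $\overline{\mathbb E}$ also averages over uniform indices $i\in\{1,\dots,n\}$ and $k\in\{0,\dots,\tau-1\}$. Let $g=\nabla f(x)$ and $\xi_{i,k}=\nabla F_i(y_{i,k})-\nabla f_i(y_{i,k})$. The vector being clipped is
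$$X=\mathsf A\nabla F_i(y_{i,k})=g+N+e,$$
where
$$N=\nabla f_i(x)-g+\mathsf A\xi_{i,k},\qquad e=\mathsf A\big(\nabla f_i(y_{i,k})-\nabla f_i(x)\big).$$
We have $\overline{\mathbb E}N=0$ and $\overline{\mathbb E}\|N\|^2\le s^2$. If $G$ is the average of $\mathrm{clip}X$ over the indices, then
$$x^+=x-HG,\qquad\|G\|\le\lambda,\qquad\mathbb EG=\overline{\mathbb E}\,\mathrm{clip}X.$$
In particular, the server iterates are bounded over any finite horizon.

### A.2 SOME TECHNICAL LEMMAS

**Lemma 1.** *Let $u,w\ge0$ and $0<\theta\le1$, and let $U\ge0$ be random.*

*(a) $\psi(u+w)\le2\psi(u)+2\psi(w)$ and $\mathbb E\psi(U)\le\psi(\sqrt{\mathbb EU^2})$. Also, $\theta^2\psi(u)\le\psi(\theta u)\le\theta\psi(u)$ and $\min\{u,\lambda\}^2\le\psi(u)\le u^2$.*

*(b) $u\min\{w,\lambda\}\le\theta\psi(w)+\psi(u)/\theta$. In particular, $uw\le\theta w^2+\psi(u)/\theta$ when $w\le\lambda$.*

*(c) The inverse $\psi^{-1}(t)=\max\{\sqrt t,t/\lambda\}$ is subadditive, and $\mathbb E\psi^{-1}(U)\le2\psi^{-1}(\mathbb EU)$.*

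*Proof.* The function $\psi(\sqrt t)=\min\{t,\lambda\sqrt t\}$ is increasing, concave and zero at zero. This gives the first two claims of (a), and the others follow from the definition. For (b), the first term suffices if $u\le\theta w$. Otherwise, $\min\{w,\lambda\}\le\min\{u,\lambda\}/\theta$. For (c), both branches are subadditive. Bound their maximum by their sum and apply Jensen's inequality. ∎

We use part (a) without further mention.

**Lemma 2** (one clipped vector). *Let $X=g+N+e$, where $g$ is any fixed vector, $\mathbb EN=0$, $\mathbb E\|N\|^2\le s^2$, and $e$ is any random vector. With $p=\psi(b)+\mathbb E\psi(e)$,*
$$\langle g,\mathbb E\,\mathrm{clip}X\rangle\ge\tfrac18\psi(g)-Cp,\qquad\|\mathbb E\,\mathrm{clip}X\|^2\lesssim\psi(g)+p.$$

*Proof.* Since $\langle X,\mathrm{clip}X\rangle=\psi(X)$, Lemma 1(b) gives
$$\langle g,\mathrm{clip}X\rangle\ge\tfrac12\psi(X)-2\psi(X-g)\ge\tfrac14\psi(g)-\tfrac52\psi(X-g).$$
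Hence
$$\langle g,\mathbb E\,\mathrm{clip}X\rangle\ge\tfrac14\psi(g)-5\psi(s)-5\mathbb E\psi(e),\qquad\|\mathbb E\,\mathrm{clip}X\|^2\le\lambda^2.\tag{2}$$

*Case 1: $\lambda\le13s$.* Then $b\ge s/13\ge\lambda/169$, so $\psi(s)+\lambda^2\lesssim\psi(b)$ and (2) suffices.

*Case 2: $\lambda>13s$ and $\|g\|\ge\lambda/2$.* Then $\lambda^2\le4\psi(g)$ and $5\psi(s)\le5\lambda^2/169\le\psi(g)/8$. Again (2) suffices.

*Case 3: $\lambda>13s$ and $\|g\|<\lambda/2$.* Clipping moves $g+N$ by at most $(\|N\|-\lambda/2)_+\le\|N\|^2/(2\lambda)$. As clip is nonexpansive and bounded,
$$\|\mathrm{clip}X-\mathrm{clip}(g+N)\|\le2\min\{\|e\|,\lambda\}.$$
Since $b=s^2/\lambda\le\lambda$, we get $\|\mathbb E\,\mathrm{clip}X-g\|^2\le8p$. Both claims follow because $\psi(g)=\|g\|^2$. ∎

**Lemma 3** (local steps of Algorithm 1). *Let $m_{i,k}$ be the conditional mean of the clipped gradient at $y_{i,k}$, and let $\mathcal E=\overline{\mathbb E}\psi(\nabla f_i(y_{i,k}))$. Then*
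$$\langle\nabla f_i(y_{i,k}),m_{i,k}\rangle\ge\tfrac18\psi(\nabla f_i(y_{i,k}))-C\psi(b),\qquad\|m_{i,k}\|^2\lesssim\psi(\nabla f_i(y_{i,k}))+\psi(b).\tag{3}$$
*The conditional variance of the clipped gradient is at most $\min\{\sigma,\lambda\}^2$. For every $k\le\tau$,*
$$\|y_{i,k}-x\|\le h\lambda,\qquad\frac1n\sum_i\mathbb E\|y_{i,k}-x\|^2\lesssim h^2\big(\mathcal E+\psi(b)+\psi(v)\big).\tag{4}$$

*Proof.* Lemma 2 with $e=0$ gives (3). The variance bound and the first part of (4) hold because clip is nonexpansive and bounded.

Split $y_{i,k}-x$ into $-\eta\sum_{j<k}m_{i,j}$ and a martingale. Cauchy–Schwarz and (3) bound the first part. The martingale has second moment at most $\eta^2\tau\min\{\sigma,\lambda\}^2\le h^2\psi(v)$. ∎

## B AN EXAMPLE SHOWING THAT THE ROUND COMPLEXITY IS TIGHT

We prove Theorem II. Auxiliary symbols in this section are independent of Appendix A.

**The losses.** Set
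$$Z=\frac\zeta3,\quad m=\frac\rho{800},\quad\ell=\min\Big\{\frac L4,\frac{mZ^2}{10^4\varepsilon^2}\Big\},\quad Y=\frac Z\ell,\quad\gamma=\frac{\sqrt{m\ell}}Z,\quad U=\frac{F_0}{2\varepsilon}.$$
The hypotheses give
$$q:=\frac m\ell\le\frac1{200},\qquad\bar e:=\frac{\varepsilon}{Z\sqrt q}\le\frac1{100},\qquad\gamma U\ge2\pi.$$
Define $p$ and $\chi$ by $p(0)=\chi(0)=0$ and
$$p'(u)=\min\{0,-\varepsilon+\ell(u-U)_+\},\qquad\chi'(y)=\min\Big\{1,\frac{(3Y-|y|)_+}{2Y}\Big\}.$$
Thus $\chi$ is odd, $|\chi|\le2Y$, and $\chi(y)=y$ on $[-Y,Y]$. Start at the origin, and give half of the clients each of the losses
$$f_\pm(u,y)=p(u)+\tfrac\ell2y^2\pm Z\chi(y)\cos(\gamma u).$$

The initial gap is $F_0/2+\varepsilon^2/(2\ell)\le F_0$, and $\|\nabla f_\pm-\nabla f\|^2\le(1+4q)Z^2\le\zeta^2$. The gradients are Lipschitz, and almost everywhere
$$\partial_{uu}f_\pm\in[-2m,\ell+2m],\qquad|\partial_{uy}f_\pm|\le\sqrt{m\ell},\qquad\partial_{yy}f_\pm\in[\ell/2,3\ell/2].$$
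Using $2\sqrt{m\ell}\,|ab|\le2ma^2+\ell b^2/2$, the Hessian eigenvalues lie in $[-4m,4\ell]\subset[-\rho,L]$.

**The dynamics.** Since $f_+(u,y)=f_-(u,-y)$, the two groups follow mirrored paths with equal clipping factors. The server therefore stays on $y=0$, where $\|\nabla f\|=\varepsilon$ as long as $u\le U$.

Follow a client with loss $f_-$ in the coordinates $\theta=\gamma u$ and $w=y/Y$. For $|w_k|\le1$, its gradient is
$$Z\big(\sqrt q\,(w_k\sin\theta_k-e_k),\ w_k-\cos\theta_k\big)\quad\text{for some }e_k\in[0,\bar e].$$
Let $t_k\le\frac14$ be $\ell\eta_r$ times the clipping factor. Then $w_0=0$ and
$$w_{k+1}=w_k+t_k(\cos\theta_k-w_k),\qquad\theta_{k+1}=\theta_k+qt_k(e_k-w_k\sin\theta_k).$$
Consequently $|w_k|\le1$ throughout, and $|\theta_{k+1}-\theta_k|\le2qt_k\le1/400$.

Put $I=[\frac\pi6,\frac\pi3]$ and $J=[\frac\pi6+0.1,\frac\pi3-0.1]$. On $I$, sine and cosine are at least $\frac12$. The next two claims also hold after translation by any multiple of $2\pi$.

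*Claim 1. If $\theta_k\le\vartheta$ with $\vartheta\in[\frac\pi6+0.01,\frac\pi3-0.1]$, then $\theta\le\vartheta+0.08$ for the rest of the round.*

Consider consecutive steps taken from points of $I$. While $w_k<\frac14$, a step raises $w$ by at least $t_k/4$, so these $t_k$ sum to at most $8$. Once $w\ge\frac14$, it stays so and $\theta$ decreases. Such a stretch therefore raises $\theta$ by at most $16q\le0.08$.

If the claim failed, the steps from the last point with $\theta\le\vartheta$ to the first violation would form such a stretch. This is a contradiction.

*Claim 2. A round starting in $J$ satisfies $\theta_\tau-\theta_0\le1248q\bar e^2$.*

By Claim 1, $\theta$ never exceeds $\pi/3$. If it falls below $\pi/6$, Claim 1 gives $\theta_\tau\le\pi/6+0.09<\theta_0$. So assume that it stays in $I$, which implies $w_k\ge0$.

Let $j$ be the first index below $\tau$ with $w_j\ge24\bar e$, and put $j=\tau$ if there is none. Steps $k<j$ raise $\theta$ by at most $q\bar et_k$. For $k\ge j$ we have $w_k\ge24\bar e$, so these steps lower $\theta$ by at least $11q\bar et_k$.

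The gradient norm is always at most $3Z$. It is at least $Z/2$ for $k=0$, and at least $Z/4$ for $k<j$. Comparing clipping factors gives $t_1\ge t_0/6$ and $t_{j-1}\le12t_0$.

If $j=1$, the total change is at most $q\bar e(t_0-11t_1)<0$. If $j\ge2$, then $24\bar e>w_{j-1}\ge\frac14\sum_{k<j-1}t_k$. Hence $\sum_{k<j}t_k\le13\cdot96\,\bar e$, which proves the claim.

**Counting rounds.** By Claim 1, a round that starts to the left of $J$ ends at or before $\pi/6+0.18$. By Claim 2, passing $J$ therefore takes at least $0.24/(1248q\bar e^2)=\Omega(Z^2/\varepsilon^2)$ rounds that start in $J$. The server must pass $\lfloor\gamma U/2\pi\rfloor$ disjoint translates of $J$ before $u>U$. This takes
$$\Omega\Big(\frac{F_0Z\sqrt{m\ell}}{\varepsilon^3}\Big)=\Omega\Big(\frac{F_0}{\varepsilon^2}\min\Big\{\frac{\sqrt{\rho L}\,\zeta}\varepsilon,\frac{\rho\zeta^2}{\varepsilon^2}\Big\}\Big)$$
rounds.

If $L/\tau$ exceeds this minimum, use instead $f_i(u,y)=p(u)$ for all $i$. A round then advances by at most $\tau\varepsilon/L$, so at least $F_0L/(2\tau\varepsilon^2)$ rounds are needed. ∎

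## C DESCENT WITH A CONSTANT STEPSIZE

### C.1 SHORT ROUNDS

Call a round *short* if $\max\{h,H\}(L_0+\lambda L_1)\le\kappa$. For Algorithm 2 we always assume $L_1=0$.

**Lemma 4.** *Put $\delta_{\rm s}=b+\sqrt{HL_0}\,\nu+hL_0v$. A short round satisfies*
$$\overline{\mathbb E}\psi(e)\lesssim\kappa\psi(g)+\psi(\delta_{\rm s}),\tag{5}$$
$$\|\mathbb EG\|^2\lesssim\psi(g)+\psi(\delta_{\rm s}),\tag{6}$$
$$H(L_0+L_1\|g\|)\,\mathbb E\|G\|^2\lesssim\kappa\psi(g)+\psi(\delta_{\rm s}),\tag{7}$$
$$\mathbb Ef(x^+)\le f(x)-\tfrac H{16}\psi(g)+CH\psi(\delta_{\rm s}).\tag{8}$$

*Proof.* **Drift, Algorithm 1.** Let $D=\overline{\mathbb E}\|y_{i,k}-x\|^2$. Since $L_1\|y_{i,k}-x\|\le\kappa$, Assumption 3 gives $\|e\|\le L_0\|y_{i,k}-x\|+\kappa\|g\|$. Thus
$$\overline{\mathbb E}\psi(e)\le2L_0^2D+2\kappa\psi(g),\qquad\mathcal E\lesssim\psi(g)+\psi(\zeta)+L_0^2D.$$
By (4), $D\lesssim h^2(\psi(g)+\psi(b)+\psi(v))+\kappa^2D$. Absorbing the last term yields
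$$L_0^2D\lesssim\kappa\psi(g)+\psi(\delta_{\rm s}),\tag{9}$$
and (5) follows.

**Drift, Algorithm 2.** Define
$$V_i=\Big(\frac1\tau\sum_{k<\tau}\|y_{i,k}-x\|^2\Big)^{1/2},\qquad Z_i=\|\nabla f_i(x)-g\|+\Big(\frac1\tau\sum_{k<\tau}\Big\|\frac1\tau\sum_{j<k}\xi_{i,j}\Big\|^2\Big)^{1/2}.$$
Unrolling the local steps and applying Minkowski's inequality gives $V_i\le h(\|g\|+Z_i)+hLV_i$. Hence
$$V_i\le2h(\|g\|+Z_i),\qquad\|e\|\le LV_i,\qquad\overline{\mathbb E}Z_i^2\le2v^2.\tag{10}$$
It follows that $\overline{\mathbb E}\psi(e)\le4\kappa\psi(g)+16\psi(hLv)$, which gives (5).

For both algorithms, (6) now follows from Lemma 2.

**Second moment.** We claim that $\mathbb E\|G\|^2\le2\nu^2+P$, where $P=C(\psi(g)+\psi(\delta_{\rm s}))$.

For Algorithm 1, put $\bar m_k=\frac1n\sum_im_{i,k}$. By orthogonality, $G-\frac1\tau\sum_k\bar m_k$ has second moment at most $\nu^2$. Apply Lemma 2 with $i$ uniform, conditionally on all samples drawn before step $k$. Averaging the result over $k$ and those samples gives $\overline{\mathbb E}\|\bar m_k\|^2\lesssim\psi(g)+\psi(b)+\overline{\mathbb E}\psi(e)$. The claim follows from (5).

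For Algorithm 2, the clients are independent. The variance of client $i$'s clipped vector is at most
$$\mathbb E\|\mathrm{clip}X-\mathrm{clip}\nabla f_i(x)\|^2\le2\sigma^2/\tau+8\mathbb E\psi(e).$$
The claim follows from (5) and (6).

Since also $\|G\|\le\lambda$, we have $\mathbb E\|G\|^2\le P+2\psi(\nu)$. Therefore $HL_0\mathbb E\|G\|^2\le\kappa P+2\psi(\delta_{\rm s})$.

For the $L_1$ part, put $w=\mathbb E\|G\|^2/\lambda\le\lambda$. If $2\nu^2\le P$, then $w^2\le2P$. Otherwise $w\le\min\{4s^2/\lambda,\lambda\}\le4\min\{b,\lambda\}$, so $w^2\le16\psi(b)$. By Lemma 1(b),
$$HL_1\|g\|\,\mathbb E\|G\|^2\le\kappa\|g\|w\le\kappa(\psi(g)+w^2).$$
This proves (7).

**Descent.** As $L_1\|x^+-x\|\le\kappa$, integrating Assumption 3 along the segment gives
$$\mathbb Ef(x^+)\le f(x)-H\langle g,\mathbb EG\rangle+\tfrac12H^2(L_0+L_1\|g\|)\mathbb E\|G\|^2.$$
Lemma 2, (5) and (7) give (8) for small $\kappa$. ∎

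*Proof of Theorem III.* Summing (8) gives
$$\frac1R\sum_{r<R}\mathbb E\psi(\nabla f(x_r))\lesssim\frac{F_0}{HR}+\psi(\delta_{\rm s}).$$
By Lemma 1(c), the average gradient norm is $\mathcal O\big(\psi^{-1}(F_0/(HR))+\delta_{\rm s}\big)$. Substituting the definitions gives the theorem. ∎

### C.2 LONG ROUNDS

From now on, $L_1=0$ and $\rho\le\mu\le L$. Call a round of Algorithm 1 *long* if $\eta L\le\kappa$ and $h\mu\le\kappa$, but $hL>\kappa$. In this regime we track each client's progress on its own loss.

**Lemma 5.** *Put $\delta_{\rm l}=b+v+\sqrt{\eta L}\,\sigma$. A long round satisfies*
$$\mathbb Ef(x^+)\le f(x)-\tfrac h{32}\mathcal E+Ch\psi(\delta_{\rm l}).$$

*Proof.* Smoothness and the variance bound of Lemma 3 give
$$\mathbb Ef_i(y_{i,k+1})\le\mathbb E\Big[f_i(y_{i,k})-\eta\langle\nabla f_i(y_{i,k}),m_{i,k}\rangle+\tfrac{L\eta^2}2\big(\|m_{i,k}\|^2+\psi(\sigma)\big)\Big].$$
Insert (3), use $\eta L\psi(\sigma)\le\psi(\delta_{\rm l})$, sum over $k$ and average over $i$. This yields
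$$\frac1n\sum_i\mathbb Ef_i(y_{i,\tau})\le f(x)-\tfrac h{16}\mathcal E+Ch\psi(\delta_{\rm l}).$$

Define $w\ge0$ by $h^2w^2=\frac1n\sum_i\|y_{i,\tau}-x^+\|^2$. Since $x^+$ is the mean of the $y_{i,\tau}$, replacing it by $x$ can only increase this sum. So (4) gives $w\le\lambda$ and $\mathbb Ew^2\lesssim\mathcal E+\psi(\delta_{\rm l})$.

Apply weak convexity at $x^+$ to each $f_i$. Because $\sum_i(y_{i,\tau}-x^+)=0$, we may subtract $\nabla f(x^+)$ in the linear term and use Assumption 2. With Lemma 1(b), this gives
$$f(x^+)-\frac1n\sum_if_i(y_{i,\tau})\le h\zeta w+\tfrac\mu2h^2w^2\le h(\theta+\kappa)w^2+\frac h\theta\psi(\zeta).$$
Take expectations and choose $\theta$ to be a small absolute constant. ∎

## D CONVERGENCE WITH A STEPSIZE DROP

### D.1 PROOF SKETCH

Define the Moreau envelope and a local measure of the remaining descent:
$$\phi(x)=\min_u\big\{f(u)+2\mu\|u-x\|^2\big\},\qquad\Lambda(x)=\mu\max_{\|u-x\|\le\lambda/\mu}\big\{f(x)-f(u)-2\mu\|u-x\|^2\big\}.$$
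Then $f^\star\le\phi\le f$ and $0\le\Lambda\le\mu(f-\phi)$.

The first phase makes $\Lambda$ small. We use two potentials for this: descent on $f$ controls how often clipping occurs, and descent on $\phi$ gives the sharper error terms. The second phase stays in the ball that defines $\Lambda$, so $\Lambda/\mu$ takes the place of the initial gap.

### D.2 THE FIRST PHASE

Put
$$\beta_i(y)=f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle+\mu\|x-y\|^2,$$
so that $0\le\beta_i(y)\le\frac32L\|x-y\|^2$. Weak convexity at $y$, together with $\frac12\|u-y\|^2\le\|u-x\|^2+\|x-y\|^2$, gives for all $u$ and $y$
$$\langle\nabla f_i(y),x-u\rangle\ge f_i(x)-f_i(u)-\mu\|x-u\|^2-\beta_i(y).\tag{11}$$
Let $\alpha=\min\{1,\lambda/\|X\|\}$ be the clipping factor, and define
$$a=\overline{\mathbb E}\alpha,\qquad\mathcal B=4\mu\,\overline{\mathbb E}[\alpha\,\mathsf A\beta_i(y_{i,k})]+2\mu H\,\mathbb E\|G\|^2.$$

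**Lemma 6** (descent of the envelope). *For both algorithms,*
$$4a\Lambda(x)\le\frac{\phi(x)-\mathbb E\phi(x^+)}H+(1-a)s^2+\mathcal B.$$

*Proof.* Let $z$ attain $\phi(x)$, and set
$$W=(f_i-f)(x)-(f_i-f)(z)+\langle\mathsf A\xi_{i,k},x-z\rangle.$$
Then $\overline{\mathbb E}W=0$. Write the first difference as an integral along the segment from $z$ to $x$. Assumptions 1 and 2 then give $\overline{\mathbb E}W^2\le s^2\|x-z\|^2$.

Since $\alpha\in[0,1]$ has variance at most $a(1-a)$,
$$\overline{\mathbb E}[\alpha W]\ge-\sqrt{a(1-a)}\,s\|x-z\|\ge-a\mu\|x-z\|^2-\frac{(1-a)s^2}{4\mu}.$$
By (11), for every outcome,
$$\langle X,x-z\rangle\ge f(x)-f(z)-\mu\|x-z\|^2+W-\mathsf A\beta_i(y_{i,k}).$$
Multiply by $\alpha$ and take $\overline{\mathbb E}$ to obtain
$$\langle\mathbb EG,x-z\rangle\ge a\big(f(x)-\phi(x)\big)-\frac{(1-a)s^2}{4\mu}-\overline{\mathbb E}[\alpha\,\mathsf A\beta_i(y_{i,k})].$$
Using $z$ as a candidate in $\phi(x^+)$ gives
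$$\phi(x^+)\le\phi(x)-4\mu H\langle G,x-z\rangle+2\mu H^2\|G\|^2.$$
Combine the last two displays with $\Lambda\le\mu(f-\phi)$. ∎

To treat both kinds of rounds together, define
$$(\mathcal U,\omega,\delta)=\begin{cases}\big(\psi(g)+\psi(\delta_{\rm s}),\ \mu/L,\ \delta_{\rm s}\big)&\text{for short rounds},\\\big(\mathcal E+\psi(\delta_{\rm l}),\ \mu h,\ \delta_{\rm l}\big)&\text{for long rounds}.\end{cases}$$
In either case, $\omega\le1$ and $\delta\le3s$.

**Lemma 7.** *We have $\Lambda(x)\lesssim\mathcal U$. If $\lambda\ge s$, then also $\overline{\mathbb E}\psi(X)\lesssim\mathcal U+s^2$ and $\mathcal B\lesssim\omega\,\mathcal U$.*

*Proof.* For $u$ in the ball that defines $\Lambda$, write $w=\mu\|x-u\|\le\lambda$.

**Short rounds.** Average (11) over $i$ with $y=x$. By Lemma 1(b),
$$\mu\big(f(x)-f(u)-2\mu\|x-u\|^2\big)\le w\|g\|-w^2\le\psi(g).$$
This bounds $\Lambda$. The bound on $\overline{\mathbb E}\psi(X)$ follows from $X=g+N+e$ and (5).

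By (7), the second term of $\mathcal B$ is at most $C\omega\,\mathcal U$. For Algorithm 1, the first term is at most $6\mu LD\lesssim\omega\,\mathcal U$ by (9).

For Algorithm 2, insert $\|g\|\le\|X\|+\|N\|+LV_i$ into (10). This gives $V_i\le4h(\|X\|+\|N\|+Z_i)$. Since $\alpha\|X\|^2=\psi(X)$ and $s=v\le\lambda$,
$$L^2\,\overline{\mathbb E}[\alpha V_i^2]\lesssim(hL)^2\big(\overline{\mathbb E}\psi(X)+v^2\big)\lesssim\mathcal U+\psi(hLv)\lesssim\mathcal U.$$
The first term of $\mathcal B$ is therefore at most $6\mu L\,\overline{\mathbb E}[\alpha V_i^2]\lesssim\omega\,\mathcal U$.

**Long rounds.** We first bound $\overline{\mathbb E}\beta_i(y_{i,k})$. By smoothness, the conditional mean of $f_i(y_{i,j})-f_i(y_{i,j+1})$ is at most
$$\eta\|\nabla f_i(y_{i,j})\|\|m_{i,j}\|+\tfrac{L\eta^2}2\big(\|m_{i,j}\|^2+\psi(\sigma)\big)\lesssim\eta\big(\psi(\nabla f_i(y_{i,j}))+\psi(\delta_{\rm l})\big).$$
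Here we used Lemma 1(b) and (3). Summing over $j<k$ gives $\overline{\mathbb E}[f_i(x)-f_i(y_{i,k})]\le Ch\,\mathcal U$.

Since $\|x-y_{i,k}\|/h\le\lambda$ and $\mu\le1/h$, Lemma 1(b) bounds the remaining two terms of $\beta_i(y_{i,k})$ by
$$h\psi(\nabla f_i(y_{i,k}))+2\|x-y_{i,k}\|^2/h.$$
Thus (4) gives $\overline{\mathbb E}\beta_i(y_{i,k})\lesssim h\,\mathcal U$. It also gives $\mathbb E\|G\|^2\lesssim\mathcal U$. Hence $\mathcal B\lesssim\mu h\,\mathcal U$.

Averaging (11) with $y=y_{i,k}$ now yields
$$\mu\big(f(x)-f(u)-2\mu\|x-u\|^2\big)\le\overline{\mathbb E}\big[w\|\nabla f_i(y_{i,k})\|-w^2\big]+\mu\,\overline{\mathbb E}\beta_i(y_{i,k})\le C\,\mathcal U.$$
Finally, $\overline{\mathbb E}\psi(X)\le2\mathcal E+2\psi(\sigma)$. ∎

**Lemma 8** (end of the first phase). *With $K=F_0/(HR)$,*
$$\mathbb E\,\psi^{-1}(\Lambda(x_{\hat r}))\lesssim\psi^{-1}(K)+b+\sqrt\omega\,\delta.$$

*Proof.* For the analysis, continue the first phase for all $R$ rounds. Evaluate $\Lambda$, $\mathcal U$ and $a$ at round $\hat r$, and let expectations include $\hat r$. Summing (8) or Lemma 5 gives
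$$\mathbb E\,\mathcal U\lesssim K+\psi(\delta)\lesssim K+\psi(s).\tag{12}$$
If $\lambda<s$, then $b=s$. The claim follows from $\Lambda\lesssim\mathcal U$ and Lemma 1(c).

Let $\lambda\ge s$, so that $b=s^2/\lambda$. Whenever $\alpha<1$ we have $\psi(X)\ge\lambda^2$, and therefore $1-\alpha\le\psi(X)/\lambda^2$. Lemma 7 and (12) give
$$\mathbb E(1-a)\lesssim\frac{K+s^2}{\lambda^2},\qquad\mathbb E\Lambda\lesssim K+s^2.$$
Sum Lemma 6 over the rounds, using $\phi(x_0)-\inf\phi\le F_0$:
$$\mathbb E[a\Lambda]\lesssim K+\frac{s^2(K+s^2)}{\lambda^2}+\omega(K+\delta^2)\lesssim K+b^2+\omega\delta^2.$$
Since $\sqrt{(1-a)\Lambda}\le\lambda(1-a)+\Lambda/\lambda$, we have
$$\psi^{-1}(\Lambda)\le\sqrt{a\Lambda}+\lambda(1-a)+2\Lambda/\lambda.$$
The expectation of the right side is at most a constant times $\sqrt K+b+\sqrt\omega\,\delta+(K+s^2)/\lambda$. ∎

### D.3 THE SECOND PHASE

The drop replaces $h$ and $H$ by $h'=h\mu/L$ and $H'=H\mu/L$. It leaves $\lambda$, $s$ and $b$ unchanged. The new rounds are short, because $L\max\{h',H'\}=\mu\max\{h,H\}\le\kappa$. Their value of $\delta_{\rm s}$ is
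$$\delta'=b+\sqrt{H\mu}\,\nu+h\mu v.$$

**Lemma 9.** *Conditionally on the second phase starting at $x$,*
$$\mathbb E\psi(\nabla f(\hat x))\lesssim\Lambda(x)/\kappa+\psi(\delta').$$

*Proof.* Continue the phase for all $R'$ rounds, with iterates $x'_j$. Put
$$S=H'R',\qquad\Psi=\frac1{R'}\sum_{j<R'}\mathbb E\psi(\nabla f(x'_j))=\mathbb E\psi(\nabla f(\hat x)).$$
Since $R'=\lceil\kappa/(\mu H')\rceil$ and $\mu H'\le\kappa$, we have $\kappa\le\mu S\le2\kappa$. Hence $\|x'_{R'}-x\|\le S\lambda\le\lambda/\mu$. Summing (8) and using the definition of $\Lambda$ gives
$$\frac S{16}\Psi\le\frac{\Lambda(x)}\mu+2\mu\,\mathbb E\|x'_{R'}-x\|^2+CS\psi(\delta').$$
Split the displacement into a sum of conditional means and a martingale. Bounding these by (6) and (7) respectively,
$$\mathbb E\|x'_{R'}-x\|^2\lesssim S^2\big(\Psi+\psi(\delta')\big)+\frac SL\big(\kappa\Psi+\psi(\delta')\big).$$
Thus $\mu\,\mathbb E\|x'_{R'}-x\|^2\lesssim S(\kappa\Psi+\psi(\delta'))$. Absorb the term in $\Psi$ and divide by $S\ge\kappa/\mu$. ∎

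### D.4 PROOF OF THEOREMS I AND IV

The constant $\kappa$ is now fixed. Lemmas 1(c), 9 and 8 give
$$\mathbb E\|\nabla f(\hat x)\|\le\mathcal O\Big(\frac{F_0}{\lambda HR}+\sqrt{\frac{F_0}{HR}}+b+\sqrt{H\mu}\,\nu+h\mu v+\sqrt\omega\,\delta\Big).$$
Put $\Theta=\min\{h\sqrt{\mu L},\sqrt{h\mu}\}$, and note that $h\mu\le\Theta$.

For short rounds, $\Theta=h\sqrt{\mu L}$ and
$$\sqrt\omega\,\delta\le b+\sqrt{H\mu}\,\nu+\Theta v.$$
Substituting the values from Appendix A.1 proves Theorem IV, and proves Theorem I when $hL\le\kappa$.

For long rounds, $1/\tau\le\eta L/\kappa$ and $\sqrt{h\mu}\le\Theta/\sqrt\kappa$. Therefore
$$\sqrt\omega\,\delta\le b+\sqrt{h\mu}\Big(\zeta+\frac\sigma{\sqrt\tau}+\sqrt{\eta L}\,\sigma\Big)=\mathcal O\big(b+\Theta\zeta+\eta\sqrt{\mu L\tau}\,\sigma\big).$$
This proves the remaining case of Theorem I. ∎
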